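# Near-optimal online user sampling for arbitrary model classes: relative-error learning from few uploaded examples

Claude

*Autonomous unpublished manuscript*

***Abstract*—User sampling saves communication in federated learning by letting only informative users transmit. Its guarantees usually need smoothness, bounded noise or convexity. We ask how many users must be heard when only the model class is known. Let the class have pseudo-dimension d, and let each training loss be nonnegative and unimodal in a scalar prediction. Losses may be unbounded, and the data may be split among users arbitrarily. We give an online sampling protocol that, with probability 0.99, finds an ensemble whose training loss is at most 1+ε times that of the best model, up to an arbitrarily small additive tolerance. It uses polylogarithmically many epochs and Õ(d/ε²) uploaded examples, or Õ(d/ε) for squared loss. Given enough users, the first bound is optimal up to logarithms for every model class, and the second for linear models, even against protocols with unrestricted messages. If the server alone selects the users, or if the output must be a single model, a constant fraction of all users may have to transmit, already for d = 1. The protocol uploads examples rather than model increments. Broadcasts are not charged, and the server's running time is not bounded.**

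***Index Terms*—Federated learning, Online user sampling, Communication complexity, Agnostic learning, Pseudo-dimension.**

## I. Introduction

In federated learning (FL), a server fits a model to data held by many users. Hearing from all of them is expensive, so the users are sampled [1]–[4]. Under offline sampling, the server decides who transmits. Under online sampling, the decision may depend on what each user currently sees in its own data.

Our starting point is the work of Armacki et al. [1]. They optimize offline probabilities for FedAvg with smooth convex losses and bounded gradient noise, and argue that near a solution the result resembles the online rule of [2]. They then apply the online rule to visual crowd counting (VCC), where the users share a deep architecture and the convex analysis does not apply. This raises two questions. If the architecture is all that is known, how many users must be heard to nearly match the best model? And does online sampling then have a real advantage?

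The closest results come from distributed learning theory. For binary classification, a number of examples nearly linear in the complexity of the class gives a constant multiple of the optimal error [5], [6]. A small additive error can require polynomially many examples [7], and the protocol of [8] matches the optimal number of mistakes at a cost proportional to that number. Query bounds with leading term of order d/ε² are known for relative error ε [9], [10], but there the learner already holds all unlabeled inputs. For regression, sampling Õ(d/ε²) examples preserves the objective of linear models with absolute loss [11], and with symmetric losses obeying growth conditions [12]. Such sparsification can be impossible without those conditions [12]. For general real-valued classes, the compression schemes of [13] give additive error for bounded losses.

This paper makes two contributions. First, we give an online protocol that reaches relative error ε with Õ(d/ε²) uploaded examples, for any class of pseudo-dimension d and any nonnegative unimodal losses. For squared loss it needs Õ(d/ε). The cost does not depend on smoothness, noise, heterogeneity or the range of the losses. To our knowledge, this is new even for binary classification. The main step clips all models to a common band of predictions. The band is narrow enough for importance sampling to work, yet clipping barely increases the total loss of any competitive model.

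Second, we prove lower bounds on the number of users who transmit anything at all. They show that the pseudo-dimension determines this number for every class, up to logarithms. They also show that online sampling and ensemble outputs are both necessary.

The results concern the training loss, and they yield savings when the data set is large compared with d/ε². Since the protocol reveals the sampled examples, we make no privacy claim.

## II. Problem setup

### A. Learning and communication model

The server and N users know a nonempty class $\mathcal H$ of models $h:\mathcal X\to\mathbb R$. The users together hold n examples $(x_j,\ell_j)$, where $x_j\in\mathcal X$ is an input and $\ell_j:\mathbb R\to[0,\infty)$ is its loss. For any predictor $u:\mathcal X\to\mathbb R$, let

$$f(u)=\sum_{j=1}^n \ell_j(u(x_j)),\qquad f^*=\inf_{h\in\mathcal H}f(h). \tag{1}$$

Labels and user weights are absorbed into the $\ell_j$. For $\varepsilon\in(0,1]$, we call u an *ε-solution* if

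$$f(u)\le(1+\varepsilon)f^*+\eta. \tag{2}$$

The tolerance $\eta>0$ is fixed arbitrarily. It only accounts for infima that are not attained, and none of our costs depends on it.

A protocol runs for finitely many epochs. In each epoch the server broadcasts a message, and then each user in turn transmits or stays silent. A user's action may depend on its data, on what it has observed, and on random bits. The server may halt at any moment, and it outputs a predictor. The *participation* of a protocol is the largest number of users who ever transmit, over all inputs and random bits. A protocol is *offline* if the server decides who transmits, possibly using earlier messages. It is *proper* if it always outputs a member of $\mathcal H$.

Our protocol knows n and uses only one kind of epoch. The broadcast specifies a price $\lambda>0$ and a rule by which the owner of example j computes a score $s_j\ge0$. The examples are uploaded independently with probabilities

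$$q_j=\min\{1,\ s_j/\lambda\}. \tag{3}$$

This is the capped proportional form used in [1], [2]. Here the server sets the price without collecting the scores, so a user with no selected example sends nothing.

### B. Visual crowd counting

In VCC, a network maps an image to a density map, whose sum estimates the number of people. For pixelwise squared error, an input in (1) is an image together with a pixel position, and $\ell_j(t)=p_j(t-y_j)^2$ with a weight $p_j>0$. For absolute counting error, an input is an image, the prediction is the count, and $\ell_j(t)=p_j|t-y_j|$. We call these *squared* and *absolute* losses. Neither objective need be convex in the network weights.

## III. Upload complexity and optimal activation

### A. Upload complexity

Two assumptions are needed.

**Assumption 1.** *Each $\ell_j$ is nonnegative and unimodal: $\ell_j(b)\le\max\{\ell_j(a),\ell_j(c)\}$ whenever $a\le b\le c$.*

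**Assumption 2.** *The pseudo-dimension of $\mathcal H$ is at most d, where $d\ge1$. That is, there are no d+1 pairs $(x_a,t_a)$ on which the tests $h(x_a)>t_a$ take all $2^{d+1}$ outcomes as h ranges over $\mathcal H$.*

Assumption 1 covers all nonnegative convex losses, as well as the zero-one and Tukey losses. For binary classifiers, the pseudo-dimension is the VC dimension. Any architecture with W weights of b bits each satisfies Assumption 2 with $d=Wb$. Throughout, $\Lambda=\lceil\log_2(4n/\varepsilon)\rceil$, and Õ hides powers of Λ.

**Theorem 1.** *Under Assumptions 1 and 2, there is a protocol with $O(\Lambda^3)$ epochs of the form (3) that outputs an ε-solution with probability at least 0.99. The number of uploaded examples, and hence the participation, is bounded as follows.*

1) *For general losses, it is*
$$O\Big(\frac d{\varepsilon^2}+\frac{d\Lambda^6}{\varepsilon}\Big).$$

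2) *For squared losses, it is $O(d\Lambda^6/\varepsilon)$.*

*The output combines $O(\Lambda^3/\varepsilon)$ members of $\mathcal H$ through pointwise minima, maxima and medians, and in case 2 one convex combination. All implied constants are absolute.*

Appendix A contains the proof. For binary classifiers the output is again binary, so the theorem replaces the constant approximation factors of [5], [6] by 1+ε. For regression, it extends the sample counts known for linear models [11] to arbitrary classes, up to logarithms and at the price of an ensemble output.

The server's choices are deterministic functions of the uploads. If all users can observe the uploads, no models need to be broadcast. Otherwise, the broadcasts total $\tilde O(1/\varepsilon)$ models and scalars.

The unreliable links of [1] can be handled with acknowledgments. If each transmission of user i arrives independently with probability $k_i>0$, resending multiplies the expected number of transmissions by at most $1/\min_i k_i$. The participation is unchanged.

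### B. Optimality and the limits of offline sampling

The lower bounds allow messages of any content and length, shared randomness, and any finite number of epochs. Their instances give each user at most one example.

**Theorem 2.** *Consider a protocol with participation M that outputs an ε-solution with probability at least 0.99 on every input of the stated kind. For an absolute constant $c>0$, the following hold.*

1) *For every class of pseudo-dimension at least d, with losses as in Assumption 1, $M\ge c\min\{N,d/\varepsilon^2\}$.*

2) *For linear models on $\mathbb R^d$, $M\ge c\min\{N,d/\varepsilon^2\}$ with absolute losses, and $M\ge c\min\{N,d/\varepsilon\}$ with squared losses.*

3) *There is a class of pseudo-dimension 1 for which, with squared losses, every offline protocol has $M\ge N/2$.*

4) *For $N\ge16$, there is a class of pseudo-dimension 1 for which, with squared losses, every proper protocol has $M\ge N/5$.*

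*Parts 3 and 4 remain true with any finite factor in place of 1+ε.*

The proof is in Appendix B. Since the users can always send all their data, the two theorems give the optimal participation as

$$\tilde\Theta\big(\min\{N,\ d/\varepsilon^2\}\big)$$

for every class of pseudo-dimension exactly d, in the worst case over unimodal losses. The bounds agree up to a constant when $\Lambda^6\le1/\varepsilon$.

Part 3 shows that the resemblance between offline and online sampling described in [1] does not extend to this setting. With one example per user and fixed ε, offline sampling needs a linear number of users, while online sampling needs polylogarithmically many.

### C. Online communication protocol

Direct importance sampling fails because every example may dominate the loss of some model. We therefore modify the models before sampling.

A *band* B assigns a nonempty closed interval $B(x)$ to every input. The clipped model $Bh$ predicts the point of $B(x)$ nearest to $h(x)$. The protocol has three ingredients.

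1) **Start.** Find a predictor g and a number U with $f(g)\le U\le n(f^*+\eta)$.
2) **Narrow.** For a given accuracy α, construct a band around g in which the worst-case losses, capped at 2U, sum to at most 5U. The band also satisfies $f(Bh)\le f(h)+\alpha U$ whenever $f(h)\le U$.
3) **Fit.** Sample in proportion to these worst-case losses and fit a clipped model. Its loss is at most $f^*+4\alpha U$.

Repeating steps 2 and 3 with constant α brings U down to order $f^*+\eta$. One further repetition, with α of order ε, gives (2).

Step 1 adapts iterative reweighting [14] and boosting by medians [15]. Step 2 is related to the isolation of disagreement regions in [10], [16]. Its new elements are a rule that pays for widening the band with the loss that widening can remove, and a gradual change of prices that needs only $\tilde O(d/\alpha)$ uploads. For squared loss, step 3 uses the star estimator of [17], with the geometric argument of [18].

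## IV. Conclusion

For nonnegative unimodal losses, the pseudo-dimension determines, up to logarithms, how many users must transmit for the training loss to be nearly optimal. Reaching this number requires that users take part in their own selection and that the server may combine models. It remains open for which classes the protocol can be made computationally efficient, and when the uploaded examples can be replaced by private messages of similar size.

## Appendix A: Analysis of the protocol

We write $\ell_j(u)$ for $\ell_j(u(x_j))$. Every epoch uses fresh randomness and is analyzed conditionally on the past. For $\phi\in\mathbb R^n$, set

$$S(\phi)=\sum_j\phi_j,\qquad \hat S(\phi)=\sum_{j\text{ uploaded}}\frac{\phi_j}{q_j}.$$

A hat on another quantity means that its sums over examples are estimated in this way. Call j *light* if $s_j<\lambda$. All other examples are uploaded surely and cause no estimation error. An epoch has at most $S(s)/\lambda$ uploads in expectation.

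The first lemma collects Bernstein's inequality, the Sauer–Shelah lemma and Dudley's bound for VC classes [19], [20].

**Lemma 1.** *(a) Let $Y_j$ be independent and centered, with $|Y_j|\le\lambda$ and total variance at most V. With probability at least $1-2e^{-t}$, $|\sum_jY_j|\le\sqrt{2Vt}+2\lambda t/3$.*

*(b) A family $\mathcal A$ of subsets of an m-element set, with VC dimension at most d, has at most $(m+1)^d$ members. For independent uniform signs $\xi_j$, it satisfies $\mathbb E\max_{I\in\mathcal A}|\sum_{j\in I}\xi_j|=O(\sqrt{dm})$.*

A *ray test* on h has the form $h(x)>t$ or $h(x)\ge t$. No d+1 ray tests take all outcomes on $\mathcal H$. Otherwise finitely many models would witness this, and slightly lowering the non-strict thresholds would contradict Assumption 2.

**Lemma 2.** *For each j in a subset of $[n]$, let $\psi_j:\mathbb R\to[0,r_j]$ be unimodal. For every integer $m\ge1$, $\mathcal H$ splits into at most $(2nm)^d$ cells, within which each $\psi_j(h(x_j))$ varies by at most $r_j/m$.*

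*Proof.* For $a=1,\dots,m-1$, the set $\{\psi_j\le ar_j/m\}$ is an interval, so two ray tests decide whether it contains $h(x_j)$. Apply Lemma 1(b) to these at most $2n(m-1)$ tests. □

**Lemma 3.** *Let Φ be a family of vectors with $|\phi_j|\le s_j$ for all light j. Suppose Φ splits into Q cells, within which each light coordinate varies by at most $s_j/n$. For $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*

$$|\hat S(\phi)-S(\phi)|\le\gamma\sum_{j\text{ light}}\frac{\phi_j^2}{s_j}+\frac{6\lambda}{\gamma}\ln\frac{2Q}\delta, \tag{4}$$

*where $0/0=0$. If $\phi\ge0$, the sum on the right is at most $S(\phi)$.*

*Proof.* Denote that sum by $V(\phi)$, and let $t=\ln(2Q/\delta)\ge1$. The error is a sum of independent centered terms bounded by λ, with total variance at most $\lambda V(\phi)$. By Lemma 1(a) and a union bound, one representative of each cell has error at most $\gamma V(\phi)+\lambda t/(2\gamma)+2\lambda t/3$. Moving within a cell changes the light part of each of $S$ and $\hat S$ by at most λ, and changes V by at most 2λ. This gives (4). □

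Unless stated otherwise, we take $\delta=2^{-A_0\Lambda}$ for a large absolute constant $A_0$. Then $\ln Q=O(d\Lambda)$ makes the last term of (4) equal to $O(\lambda d\Lambda/\gamma)$. The letter A denotes a sufficiently large absolute constant, chosen after $A_0$.

The next subsections describe the run on the event that all applications of Lemma 3 succeed. Upload counts are conditional expectations, valid as long as nothing has failed earlier. Subsection D adds up the failure probabilities.

### A. Finding a starting predictor

**Lemma 4.** *With $O(\Lambda^2)$ epochs and $O(d\Lambda^3)$ uploads, the server finds g and $U>0$ such that $f(g)\le U\le n(f^*+\eta)$, except with additional probability $O(\Lambda\delta)$.*

*Proof.* Start with scores $s_j=1$ and a level $L=\eta$. Perform $T=6\lceil\log_2n\rceil+1$ steps. In step t, let $W_t=n(5/4)^{t-1}$ and sample at price $\lambda=W_t/(Ad\Lambda)$.

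If some model has loss at most L on every uploaded example, choose one as $h_t$. The users double $s_j$ wherever $\ell_j(h_t)>L$, and the step ends. Otherwise, let

$$\rho=\inf_{h\in\mathcal H}\ \max_{j\text{ uploaded}}\ell_j(h)\ge L,$$

set $L=\rho+\eta$, and repeat the step with a fresh sample. An empty maximum is zero. The level never decreases and never exceeds $f^*+\eta$.

Within one step, the values ρ of successive samples are independent and identically distributed. A run of r rejections makes the first r values strictly increasing, which has probability at most $1/r!$. Hence $O(\Lambda)$ attempts suffice except with probability δ. The protocol halts if they do not.

In each attempt, L is fixed before sampling. Apply Lemmas 2 and 3, with $m=n$ and $\gamma=1/2$, to the vectors $\phi_j=s_j\mathbf 1\{\ell_j(h)>L\}$. The accepted model has $\hat S(\phi)=0$, so $S(\phi)\le O(\lambda d\Lambda)\le W_t/4$. By induction, the scores in step t sum to at most $W_t$, and each attempt costs $O(d\Lambda)$ uploads.

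A single score is therefore doubled at most $\log_2n+T\log_2(5/4)<T/2$ times. For the final L, the interval $\{\ell_j\le L\}$ contains more than half of the values $h_t(x_j)$, and so it contains their median. Take g to be the pointwise median of the $h_t$, and $U=nL$. □

### B. Constructing the band

Let $\underline\ell_j(B)$ and $\overline\ell_j(B)$ be the infimum and supremum of $\ell_j$ on $B(x_j)$. In Lemmas 5 and 6 the losses are bounded. Lemma 7 removes this restriction.

Fix bands $C\subseteq B$, with inclusion understood pointwise. For a finite list E of models, let $C+E$ be the smallest band containing C and every $Bh$ with $h\in E$. Then $C+E\subseteq B$. Define

$$a_j(E)=\underline\ell_j(C)-\underline\ell_j(C+E),\qquad b_j(E)=\overline\ell_j(C+E)-\overline\ell_j(C).$$

Thus widening C lowers the best-case loss by $a_j(E)\ge0$ and raises the worst-case loss by $b_j(E)\ge0$.

**Lemma 5.** *Every model h satisfies $\ell_j(Ch)-\ell_j(Bh)\le a_j(h)-b_j(h)$.*

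*Proof.* Put $I=C(x_j)$, $y=(Ch)(x_j)$ and $z=(Bh)(x_j)$. Then y is the point of I nearest to z, and adding h extends I by the segment from y to z. On that segment the loss is at most $\max\{\ell_j(y),\ell_j(z)\}$. Hence $b_j(h)\le(\ell_j(z)-\ell_j(y))_+$.

Suppose $\ell_j(y)>\ell_j(z)$. For every $t\in I$, the point y lies between t and z, so unimodality forces $\ell_j(t)\ge\ell_j(y)$. Therefore $a_j(h)\ge(\ell_j(y)-\ell_j(z))_+$ in all cases. Subtracting the two bounds proves the claim. □

The next lemma is the main step.

**Lemma 6.** *Let $f(g)\le U$, let B contain g, and suppose $\beta\sum_j\overline\ell_j(B)\le5U$ for some $\beta\in(0,1/2]$. Let $0<\tau\le U/2$ and $T=\lceil\log_2(U/\tau)\rceil$. In T epochs, each with $O(d\Lambda T^2U/\tau)$ uploads, the server finds a band $C\subseteq B$ containing g such that*

$$\sum_j\overline\ell_j(C)\le U+\frac{2U}\beta,\qquad f(Ch)\le f(Bh)+3\tau\quad\text{for all }h\in\mathcal H. \tag{5}$$

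*The band C is specified by B, g and at most $2U/\tau$ further models.*

*Proof.* For a current band C, define the gain and the penalty of a list by

$$G_C(E)=\sum_ja_j(E),\qquad P_C(E)=\beta\sum_jb_j(E)+\tau|E|.$$

Both telescope when lists are concatenated:

$$G_C(EE')=G_C(E)+G_{C+E}(E'),\qquad P_C(EE')=P_C(E)+P_{C+E}(E'). \tag{6}$$

Start from $C_0(x)=\{g(x)\}$. With $\theta_t=1+t/T$ and $R_t=2^{-t}U$, we construct increasing bands $C_t$ satisfying

$$G_{C_t}(E)\le\theta_tP_{C_t}(E)+R_t\quad\text{for every list }E. \tag{7}$$

This holds for $t=0$, because every gain is at most $f(g)$. Suppose it holds for some $t<T$. We drop the subscript $C_t$ and write $R=R_t$.

*Sampling.* Use

$$s_j=\ell_j(g)+\beta\overline\ell_j(B),\qquad\gamma=\frac1{100T},\qquad\lambda=\frac{\gamma^2\tau}{Ad\Lambda}.$$

The scores sum to at most 6U, which gives the stated upload count. Both $a_j(E)$ and $\beta b_j(E)$ lie in $[0,s_j]$.

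For one model h, the quantities $a_j(h)$ and $b_j(h)$ vanish when $h(x_j)\in C_t(x_j)$, and they are nondecreasing as $h(x_j)$ moves away from this interval. They are therefore unimodal in $h(x_j)$. For a nonempty list, $C_t+E$ is the union of the bands $C_t+h$, so

$$a_j(E)=\max_{h\in E}a_j(h),\qquad b_j(E)=\max_{h\in E}b_j(h).$$

By Lemma 2, for lists of length k, each of the families $a(E)$ and $\beta b(E)$ meets the hypothesis of Lemma 3 with $Q\le(2n^2)^{dk}$. Apply that lemma with failure probability $2^{-k-1}\delta$. The last term of (4) is then $O(\lambda kd\Lambda/\gamma)\le\gamma\tau k$. After a union bound over k, except with probability δ all lists satisfy

$$|\hat G-G|\le\gamma(G+P),\qquad|\hat P-P|\le\gamma P. \tag{8}$$

*Widening.* Let $J=G-\theta_{t+1}P$. The server chooses a list $E_t$ with

$$\hat J(E_t)\ge\max\Big\{0,\ \sup_E\hat J(E)-\frac R4\Big\},$$

and sets $C_{t+1}=C_t+E_t$. Such a list exists, because the supremum is finite and the empty list has value zero.

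By (7), every list has $P\le T(R-J)$ and $G\le R+2P$. Since $\theta_{t+1}\le2$, (8) gives

$$|\hat J-J|\le\gamma(R+5P)\le0.06R-0.05J.$$

A list with $J\ge0$ or $\hat J\ge0$ therefore has $J\ge-R$, and its estimation error is at most $R/8$. The supremum of J may be taken over lists with $J\ge0$. It follows that

$$J(E_t)\ge\sup_EJ(E)-\frac R2.$$

By (6), every list $E'$ now satisfies

$$G_{C_{t+1}}(E')-\theta_{t+1}P_{C_{t+1}}(E')=J(E_tE')-J(E_t)\le\frac R2.$$

This is (7) for $t+1$.

*The final band.* Let $C=C_T$. Since $\hat J(E_t)\ge0$, we have $\hat G(E_t)\ge\hat P(E_t)$. By (8), this implies $P_{C_t}(E_t)\le2G_{C_t}(E_t)$. The gains telescope to at most $f(g)\le U$, so

$$\beta\Big(\sum_j\overline\ell_j(C)-f(g)\Big)+\tau\sum_t|E_t|\le2U.$$

This proves the first part of (5) and the bound on the number of models.

Finally, apply (7) at $t=T$ to a single model h. As $\theta_T=2$, $R_T\le\tau$ and $2\beta\le1$, we obtain $\sum_ja_j(h)\le\sum_jb_j(h)+3\tau$. Lemma 5 gives the second part of (5). □

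**Lemma 7.** *Let the losses be as in Assumption 1, with $f(g)\le U$, $U>0$ and $0<\alpha\le1/8$. With $O(\Lambda\log(\Lambda/\alpha))$ epochs and $O(d\Lambda^3\log^3(\Lambda/\alpha)/\alpha)$ uploads, the server finds a band B containing g such that*

$$\sum_j\min\{2U,\overline\ell_j(B)\}\le5U,$$

*and $f(Bh)\le f(h)+\alpha U$ for every $h\in\mathcal H$ with $f(h)\le U$. The band uses $O(\Lambda^2/\alpha)$ new models.*

*Proof.* Work first with the capped losses $\min\{2U,\ell_j\}$, which are unimodal. Put $K=\lceil\log_2n\rceil+1$ and $\tau=\alpha U/(3K)$. Starting from the band $\mathbb R$, apply Lemma 6 successively with $\beta=2^{-K},2^{-K+1},\dots,1/2$.

Its hypothesis holds initially because $2^{-K}\cdot2nU\le U$. It passes from β to 2β because $2\beta(U+2U/\beta)\le5U$. After the last application, the capped worst-case losses sum to at most 5U.

Over all applications, the capped loss of any clipped model grows by at most $3K\tau=\alpha U$. If $f(h)\le U$, the total capped loss of $Bh$ is thus below 2U. No cap is then active, and the bound holds for the original losses. The costs follow by summing those of Lemma 6. □

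### C. Fitting inside the band

**Lemma 8.** *In the setting of Lemma 7, one further epoch achieves any one of the following.*

*(a) With $O(d\Lambda/\alpha^2)$ uploads, the server finds u and $U'>0$ such that $f(u)\le U'\le f^*+4\alpha U$.*

*(b) With $O(d/\alpha^2)$ uploads, it does the same with probability at least 0.999.*

*(c) For squared losses, with $O(d\Lambda/\alpha)$ uploads, it finds w such that $f(w)\le f^*+4\alpha U$.*

*Proof.* Let $\mathcal F=\{Bh:h\in\mathcal H\}\cup\{g\}$. Then

$$\inf_{\mathcal F}f\le f^*+\alpha U. \tag{9}$$

This follows from Lemma 7 if $f^*<U$, and from $f(g)\le U$ otherwise.

Use the scores $s_j=\min\{2U,\overline\ell_j(B)\}$, which sum to at most 5U. All prices below are at most 2U. Hence, for light j, the original loss is at most $s_j$ throughout $B(x_j)$. Also, $\ell_j(Bh)$ is unimodal in $h(x_j)$. In all three cases, the server first chooses $u\in\mathcal F$ with $\hat f(u)\le\inf_{\mathcal F}\hat f+\alpha U$.

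*(a)* Take $\lambda=\alpha^2U/(Ad\Lambda)$. Lemmas 2 and 3, with $\gamma=\alpha/10$, give

$$\sup_{\mathcal F}|\hat f-f|\le\alpha U. \tag{10}$$

Set $U'=\hat f(u)+\alpha U$. Then $f(u)\le U'\le\inf_{\mathcal F}f+3\alpha U$, and (9) finishes this case.

*(b)* Take $\lambda=\alpha^2U/(Ad)$, and let I be the set of uploaded light examples. Symmetrization gives

$$\mathbb E\sup_{\mathcal F}|\hat f-f|\le2\lambda\,\mathbb E\sup_{v\in\mathcal F}\Big|\sum_{j\in I}\xi_j\frac{\ell_j(v)}{s_j}\Big|.$$

Write $\ell_j(Bh)/s_j=\int_0^1\mathbf 1\{\ell_j(Bh)>as_j\}\,da$. For fixed a, the integrand is the sum of the indicators that $h(x_j)$ lies in a left ray and in a right ray, either of which may be trivial. Each type defines a set family on I of VC dimension at most d. By Lemma 1(b), the expectation over the signs is $O(\sqrt{d|I|})$, and including g adds at most $\sqrt{|I|}$.

Since $\mathbb E|I|\le5U/\lambda$, the expected supremum is $O(\sqrt{d\lambda U})\le\alpha U/1000$. Markov's inequality gives (10) with probability 0.999, and we conclude as in (a).

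*(c)* Take $\lambda=\alpha U/(Ad\Lambda)$, and write $D(v,v')=\sum_jp_j(v(x_j)-v'(x_j))^2$. Among the segments joining u to members of $\mathcal F$, the server chooses one on which the minimum of $\hat f$ is within $\alpha U$ of the least possible. Let w minimize $\hat f$ on this segment. Then w lies in B.

Fix $v\in\mathcal F$ and put $\Delta=\hat f(v)-\hat f(w)$. Optimality on the segment gives

$$\hat D(w,u)\le\hat f(u)-\hat f(w)\le\Delta+\alpha U.$$

Comparison with the midpoint of u and v gives

$$\hat f(w)-\alpha U\le\frac{\hat f(u)+\hat f(v)}2-\frac{\hat D(u,v)}4,$$

and so $\hat D(u,v)\le4\Delta+6\alpha U$. Together,

$$\hat D(w,v)\le2\hat D(w,u)+2\hat D(u,v)\le10\Delta+14\alpha U. \tag{11}$$

To pass to the full data, consider the vectors

$$\phi_j=\tfrac14p_j(w(x_j)-v(x_j))^2,\qquad\phi'_j=\ell_j(w)-\ell_j(v),$$

where v ranges over $\mathcal F$ and w over all segments between members of $\mathcal F$. For light j, both are at most $s_j$ in absolute value, and

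$$(\phi_j')^2\le4s_j\,p_j(w(x_j)-v(x_j))^2.$$

For light j with $s_j>0$, the normalized residual $\sqrt{p_j/s_j}\,((Bh)(x_j)-y_j)$ lies in $[-1,1]$ and is monotone in $h(x_j)$. Use Lemma 2 to fix these residuals to within $1/(16n)$, for v and for both endpoints of the segment, giving g its own cell. Fix the segment parameter to the same precision. This determines $\phi_j$ and $\phi'_j$ to within $s_j/n$, with $\ln Q=O(d\Lambda)$.

Lemma 3, with $\gamma=1/2$ for φ and $\gamma=1/80$ for φ′, now yields

$$D(w,v)\le2\hat D(w,v)+\alpha U,\qquad f(w)-f(v)\le-\Delta+\frac{D(w,v)}{20}+\alpha U.$$

Inserting (11) cancels Δ and leaves $f(w)-f(v)\le3\alpha U$. This holds for every $v\in\mathcal F$, so (9) completes the proof. □

### D. Completing the proof of Theorem 1

*Proof.* Start with Lemma 4. Then apply Lemmas 7 and 8(a) with $\alpha=1/8$, a total of $\lceil\log_2n\rceil$ times, replacing $(g,U)$ by $(u,U')$ each time. Every repetition gives $U'\le f^*+U/2$. At the end,

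$$f(g)\le U\le3(f^*+\eta).$$

Apply Lemma 7 once more with $\alpha=\varepsilon/12$, followed by Lemma 8(b), or by Lemma 8(c) for squared losses. The output has loss at most $f^*+\varepsilon(f^*+\eta)$, which implies (2).

The start and the repetitions with $\alpha=1/8$ cost $O(d\Lambda^4\log^3(8\Lambda))=O(d\Lambda^6)$ uploads. The last band costs $O(d\Lambda^6/\varepsilon)$. The last fit costs $O(d/\varepsilon^2)$ in general and $O(d\Lambda/\varepsilon)$ for squared losses. There are $O(\Lambda^3)$ epochs and $O(\Lambda^3+\Lambda^2/\varepsilon)$ models.

For large $A_0$, the failures in Lemmas 3 and 4 have total probability at most 0.001. Lemma 8(b) adds 0.001. Finally, the server halts once the uploads reach 1000 times the sum of their expectation bounds. Markov's inequality, applied to the epochs not preceded by a failure, shows that this adds at most 0.001. The upload bound now holds surely, and the success probability exceeds 0.99. □

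## Appendix B: Lower bounds on participation

Multiplying all losses by a large constant makes η as small as we wish, so we treat it as arbitrarily small. The *transcript* lists all broadcasts, messages and silences.

**Lemma 9.** *Fix all random bits of a protocol.*

*(a) The inputs that produce a given transcript form a product set over the users.*

*(b) If two inputs differ only at users who are silent throughout both runs, their transcripts agree.*

*Proof.* An input produces a transcript exactly when each user, given each preceding part, takes the recorded action. This is a separate condition on each user's data, which proves (a). Part (b) follows by induction over the turns. □

### A. Unrestricted protocols

We prove parts 1 and 2 of Theorem 2 through a majority problem, in the spirit of [21]. Let $\zeta=\sqrt\varepsilon$ for squared losses and $\zeta=\varepsilon$ otherwise. Set

$$r=\min\{d,N\},\qquad m=\max\Big\{1,\ \min\big\{\lfloor N/r\rfloor,\ \lfloor1/(100\zeta^2)\rfloor\big\}\Big\}.$$

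Then $rm\le N$ and $rm=\Omega(\min\{N,d/\zeta^2\})$. Form r groups of m users, and give each of these users an independent uniform sign. The remaining users have no data. Let $S_a$ be the sum of the signs in group a.

For part 1, choose r pairs $(x_a,t_a)$ on which $\mathcal H$ realizes all outcomes. For the output u, let $\sigma_a=1$ if $u(x_a)>t_a$, and $\sigma_a=-1$ otherwise. A user in group a holds the input $x_a$. Its loss is 1 if $\sigma_a$ differs from its sign, and 0 otherwise. This loss is monotone in the prediction, hence unimodal.

For part 2, take $x_a$ to be the a-th basis vector and $t_a=0$, and use the signs as labels. In both parts, define

$$Z=\frac12\sum_{a=1}^r\big(|S_a|-\sigma_aS_a\big).$$

This is the sum of $|S_a|$ over the groups whose majority is predicted wrongly.

*Accuracy makes Z small.* In every case $f^*\le rm$, and $f^*=0$ if $m=1$. For the step and absolute losses, $f(u)-f^*\ge Z$. For squared losses,

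$$f(u)-f^*=\sum_am\Big(u(x_a)-\frac{S_a}m\Big)^2\ge\frac{Z^2}{rm}.$$

If $m\ge2$, then $\zeta\sqrt m\le1/10$. For small η, every ε-solution therefore has $Z\le0.11\,r\sqrt m$. Also, $\mathbb EZ^2\le\mathbb E(\sum_a|S_a|)^2\le r^2m$. Cauchy–Schwarz on the failure event, which has probability at most 0.01, gives

$$\mathbb EZ\le0.21\,r\sqrt m. \tag{12}$$

*Low participation makes Z large.* Let Π consist of the transcript and the protocol's random bits. Call a sign *exposed* if flipping it changes the transcript. By Lemma 9(a), Π determines which signs are exposed and their values, while the other signs remain independent and uniform. By Lemma 9(b), a sign is exposed only if its owner transmits in the original run or in the flipped run. Hence at most 2M signs are exposed in expectation.

Given Π, the variance of $S_a$ equals the number of unexposed signs in group a. The variance decomposition thus gives

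$$\sum_a\mathbb E\big(\mathbb E[S_a\mid\Pi]\big)^2\le2M.$$

Since Π determines each $\sigma_a$, we get $\mathbb E\sum_a\sigma_aS_a\le\sqrt{2rM}$. Moreover, $\mathbb ES_a^2=m$ and $\mathbb ES_a^4\le3m^2$, so Hölder's inequality gives $\mathbb E|S_a|\ge\sqrt{m/3}$. If $M\le rm/400$, then

$$\mathbb EZ\ge\frac{r\sqrt m}2\Big(\frac1{\sqrt3}-\frac1{\sqrt{200}}\Big)>0.25\,r\sqrt m.$$

This contradicts (12). Therefore $M>rm/400$. □

### B. Offline protocols

Let $\mathcal X=\{0,1\}$ and $\mathcal H=\{x\mapsto0,\ x\mapsto x\}$. Every user holds input 0 with label 0, except for one uniformly chosen user. That user holds input 1 with a uniform label $y\in\{0,1\}$. Then $f^*=0$, and any finite approximation factor requires the output to identify y.

Compare this with the run in which no user is exceptional. The two runs agree until the server selects the exceptional user, which happens with probability at most $M/N$. If it does not happen, the output is independent of y. The success probability is thus at most $1/2+M/(2N)$, which proves part 3. □

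### C. Proper protocols

Let $r=\lfloor N/2\rfloor$ and $\mathcal X=\{0,1,\dots,r\}$. Let $\mathcal H$ consist of the models $h_a(x)=\mathbf 1\{x=a\}$ for $a\in[r]$. This class has pseudo-dimension 1. All labels are zero, and 2r users are arranged in pairs.

Under the reference distribution, pair a holds the inputs $(a,0)$ or $(0,a)$, independently and with equal probability. The a-th special distribution gives that pair $(0,0)$ instead. On a special input, $h_a$ has loss 0 and every other model has loss 1, so a proper protocol must output $h_a$.

Fix the random bits and the other pairs. Suppose pair a is silent under both $(a,0)$ and $(0,a)$. By Lemma 9(b), these inputs give the same transcript. By Lemma 9(a), so does $(0,0)$. With probabilities taken under the reference distribution, it follows that

$$0.99\le\mathbb P(\text{the output is }h_a)+2\,\mathbb P(\text{pair }a\text{ transmits}).$$

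Summing over a gives $0.99r\le1+2M$. For $N\ge16$, this implies $M\ge N/5$ and proves part 4. □
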